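# SHARP LOW-DENSITY THRESHOLDS FOR ESTIMATING THE SLICED INVERSE REGRESSION MATRIX

Claude

*Autonomous unpublished manuscript*

Zhu and Fang proved root $n$ consistency of a truncated kernel estimate of $\mathrm{Cov}(\mathbf R(Y))$, where $\mathbf R(Y)=\mathbb E(\mathbf Z|Y)$. They assume four orders of smoothness, four moments and a Lipschitz condition on $\mathbf R\mathbf R^{\mathsf T}$. They also need $\mathbb E[|\mathbf R(Y)|^2I(f(Y)\le x)]=O(x^\kappa)$ with $\kappa>5$, where $f$ is the density of $Y$. We find how small $\kappa$ can be, in the worst case under the other assumptions. Their estimate, with a nonrandom bandwidth $h\to0$, $nh\to\infty$, and a nonrandom truncation level tending to zero, can be root $n$ consistent if and only if $\kappa\ge10/7$. Some estimate is root $n$ consistent if and only if $\kappa\ge2/3$. Without the Lipschitz condition this threshold is $3/4$. We also determine the minimax rate for every $\kappa$, to within a logarithmic factor.

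**1. Introduction.** A smoothing method that divides by an estimated density needs some protection where the density is small. The usual remedy is to truncate the denominator and to assume that little is lost. Two questions then arise:

1. how much of this assumption is needed by the method;
2. how much of it is needed by every method.

We answer both for sliced inverse regression (SIR). Li (1991) introduced SIR for the model

$$Y=\Gamma(\mathbf b_1^{\mathsf T}\mathbf Z,\dots,\mathbf b_k^{\mathsf T}\mathbf Z,\varepsilon),\tag{1.1}$$

where $\mathbf Z$ is a centered $d$-dimensional predictor, $\varepsilon$ is independent of $\mathbf Z$ and $\Gamma$ is unknown. Let $f$ be the density of $Y$, and put $\mathbf R(Y)=\mathbb E(\mathbf Z|Y)$ and $\mathbf g=\mathbf Rf$. The SIR directions and their strengths are obtained from

$$\boldsymbol\Lambda=\mathrm{Cov}(\mathbf R(Y))=\int_{\{f>0\}}\frac{\mathbf g\mathbf g^{\mathsf T}}{f}\,dy.\tag{1.2}$$

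Zhu and Fang (1996) estimate $f$ and $\mathbf g$ with a fourth-order kernel and truncate the estimate of $f$ at a level $b\sim n^{-c_2}$. Their condition 5 forces $c_2<1/10$, and their condition 6 requires the set $\{f\le b\}$ to contribute $o(n^{-1/2})$ to (1.2). As a restriction on the distribution, this amounts to

$$\mathbb E\big[R_i^2(Y)I(f(Y)\le x)\big]\le Lx^\kappa,\qquad x>0,\quad i=1,\dots,d,\tag{1.3}$$

for some $L$ and some $\kappa>5$. The restriction is severe. In a normal linear model with nonzero slope, the left side has order $x\sqrt{\log(1/x)}$ for some $i$.

Later analyses use other assumptions. Loubes, Marteau and Solís (2013) reduce the smoothness needed by a kernel estimate, and Da Veiga, Loubes and Solís (2017) construct an efficient estimate. Both assume densities bounded away from zero. Dette and Han (2026) prove efficiency of a cross-fitted estimate, given a preliminary estimate of the regression curve with error $o_p(n^{-1/4})$. The theory of slicing [Hsing and Carroll (1992), Zhu and Ng (1995) and Lin, Zhao and Liu (2018)] restricts the variation of $\mathbf R$ directly. Small denominators are known to prevent root $n$ estimation in other problems [cf. Khan and Tamer (2010)]. We know of no earlier lower bound in terms of $\kappa$, for the kernel estimate or for general estimates.

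In this paper we show that, under the remaining assumptions of Zhu and Fang, the answers to the two questions are $\kappa\ge10/7$ and $\kappa\ge2/3$. Both are worst-case statements over a class of distributions, and both lower bounds hold within model (1.1) with standard normal predictors. Below $2/3$ there are three different obstructions, each of which determines the minimax exponent on an interval of $\kappa$. They are small isolated components of $f$, rapid oscillation of $\mathbf g$ where $f$ is low and flat, and places where $f$ nearly has a double zero. Near such a place $\mathbf g/f$ can have a very narrow peak, although $f$ and $\mathbf g$ are smooth. The Lipschitz condition limits the height of these peaks, and removing it raises the threshold to $3/4$.

Several tools are borrowed. Spacings were used to estimate a reciprocal density by Lewbel and Schennach (2007), and the use of separate subsamples for two nuisance estimates follows Newey and Robins (2018). The lower bounds use random signs [Bickel and Ritov (1988) and Birgé and Massart (1995)] and priors with matching moments [Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016)]. That small densities behave differently when the smoothness exceeds two is known from Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2017).

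Section 2 contains the estimates and the theorems. Lemmas are collected in Section 3, and the theorems are proved in Sections 4 to 6.

**2. Main results.** Let $(\mathbf Z_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(\mathbf Z,Y)$, with $d$ fixed. Fix a continuous symmetric kernel $K$ that vanishes outside $[-1,1]$ and satisfies $\int K=1$ and $\int u^iK(u)\,du=0$, $i=1,2,3$. Write $K_h=h^{-1}K(\cdot/h)$ and $f_b=\max(f,b)$. The estimate of Zhu and Fang is

$$\boldsymbol\Lambda_{1n}=\frac1n\sum_{j=1}^n\frac{\hat{\mathbf g}(Y_j)\hat{\mathbf g}(Y_j)^{\mathsf T}}{\hat f_b^2(Y_j)},$$

where

$$\hat f(y)=\frac1n\sum_jK_h(y-Y_j),\qquad\hat{\mathbf g}(y)=\frac1n\sum_j\mathbf Z_jK_h(y-Y_j),\qquad\hat f_b=\max(\hat f,b).$$

Our estimates use a variable bandwidth. Take two disjoint subsamples $\{(\mathbf Z_j',Y_j')\}$ and $\{Y_j''\}$, each of size $m$. For $0<\tau\le1/2$ and $m^{-4/5}\le b\le1$, define

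$$D(y)=\min\Big\{\min_j|y-Y_j''|,\ \frac1{2mb}\Big\},\qquad\tilde{\mathbf R}(y)=\frac2\tau\sum_{j=1}^m\mathbf Z_j'K\Big(\frac{y-Y_j'}{\tau D(y)}\Big),\tag{2.1}$$

with $\tilde{\mathbf R}(y)=0$ if $D(y)=0$. This is a kernel estimate of $\mathbf g(y)$ with bandwidth $\tau D(y)$, multiplied by the estimate $2mD(y)$ of $1/f(y)$.

For the first new estimate, take $m=\lfloor n/3\rfloor$, $\kappa_0=\min(\kappa,2/3)$ and

$$b=\max\{m^{-4/5},m^{-16/(10+17\kappa_0)}\},\qquad\tau=\tfrac12mb^{(10+\kappa_0)/8}.\tag{2.2}$$

Then $\tau\le1/2$ because $\kappa_0\le2/3$. Let $\boldsymbol\Lambda_{2n}$ be the symmetric part of the average of $\mathbf Z_j\tilde{\mathbf R}(Y_j)^{\mathsf T}$ over a third subsample of size $m$.

The second new estimate does not depend on $\kappa$. Take

$$J=\lceil\log n\rceil,\qquad m=\lfloor n/(6J)\rfloor,\qquad\tau=1/2,\qquad b=n^{-3/4}\log n.\tag{2.3}$$

Divide the data into three groups whose sizes differ by at most one. In each group, average $J$ copies of (2.1) computed from disjoint observations. For the $j$th observation let $\hat{\mathbf R}_j$ and $\hat{\mathbf R}_j'$ be the values at $Y_j$ of the averages from the other two groups. Let $\boldsymbol\Lambda_{3n}$ be the symmetric part of

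$$\frac1n\sum_{j=1}^n\big\{\mathbf Z_j(\hat{\mathbf R}_j+\hat{\mathbf R}_j')^{\mathsf T}-\hat{\mathbf R}_j\hat{\mathbf R}_j'^{\mathsf T}\big\}.$$

Put $\boldsymbol\Psi(\mathbf Z,Y)=\mathbf Z\mathbf R(Y)^{\mathsf T}+\mathbf R(Y)\mathbf Z^{\mathsf T}-\mathbf R(Y)\mathbf R(Y)^{\mathsf T}$. We shall consider the expansion

$$\hat{\boldsymbol\Lambda}=\frac1n\sum_{j=1}^n\boldsymbol\Psi(\mathbf Z_j,Y_j)+o_p(n^{-1/2}),\tag{2.4}$$

which implies asymptotic normality of $\sqrt n(\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda)$.

The classes $\mathcal P_\kappa\subset\mathcal Q_\kappa$ are defined in Remark 2.1. The first imposes conditions 1 to 3 of Zhu and Fang together with (1.3), and the second omits their Lipschitz condition. An $O_p$ or $o_p$ statement holds *uniformly* on a class if it holds along every sequence of distributions in that class. The norm of a matrix is the sum of the absolute values of its entries.

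THEOREM 2.1. (i) *Let $h=n^{-3/20}$. If $\kappa\ge10/7$ and $b=n^{-7/20}$, then $\boldsymbol\Lambda_{1n}-\boldsymbol\Lambda=O_p(n^{-1/2})$ uniformly on $\mathcal P_\kappa$. If $\kappa>10/7$ and $b=n^{-7/20}\log n$, then $\boldsymbol\Lambda_{1n}$ satisfies (2.4) at each distribution in $\mathcal P_\kappa$.*

(ii) *Let $h$ and $b$ be any nonrandom positive sequences with $h\to0$, $b\to0$ and $nh\to\infty$. If $2/7\le\kappa<10/7$, then $\boldsymbol\Lambda_{1n}-\boldsymbol\Lambda$ is not $o_p(n^{-8\kappa/(10+9\kappa)})$ uniformly on $\mathcal P_\kappa$. Hence it is not $O_p(n^{-1/2})$ uniformly on $\mathcal P_\kappa$ for any $\kappa<10/7$.*

The next theorem concerns all estimates. Define

$$\alpha_{\mathcal P}=\begin{cases}4\kappa/5,&0<\kappa\le1/4,\\ 14\kappa/(17+2\kappa),&1/4<\kappa<66/103,\\ 16\kappa/(10+17\kappa),&66/103\le\kappa<2/3,\\ 1/2,&\kappa\ge2/3,\end{cases}\qquad\alpha_{\mathcal Q}=\min\Big\{\frac{12\kappa}{15+4\kappa},\frac12\Big\}.$$

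For every $\kappa$, $\alpha_{\mathcal P}$ is the smallest of its four expressions.

THEOREM 2.2. *Let $\kappa>0$, and let $(\mathcal C,\alpha)$ be $(\mathcal P_\kappa,\alpha_{\mathcal P})$ or $(\mathcal Q_\kappa,\alpha_{\mathcal Q})$. There are constants $c,C>0$ such that, for large $n$,*

$$\frac{c\,n^{-\alpha}}{(\log n)^3}\le\inf_{\hat{\boldsymbol\Lambda}}\sup_{\mathcal C}\mathbb E\|\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|\le\sup_{\mathcal C}\mathbb E\|\boldsymbol\Lambda_{2n}-\boldsymbol\Lambda\|\le Cn^{-\alpha}.\tag{2.5}$$

*The logarithm can be omitted for $\mathcal P_\kappa$ if $\kappa\ge66/103$, and for $\mathcal Q_\kappa$ if $\kappa\ge3/4$. The lower bounds also hold in probability: for every estimate, the error exceeds the bound with probability at least $c$ under some member of $\mathcal C$.*

THEOREM 2.3. *The estimate $\boldsymbol\Lambda_{3n}$ satisfies (2.4) uniformly on $\mathcal P_\kappa$ for each $\kappa>2/3$, and uniformly on $\mathcal Q_\kappa$ for each $\kappa>3/4$. If $\kappa\le2/3$, no estimate satisfies (2.4) uniformly on $\mathcal P_\kappa$.*

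REMARK 2.1. Fix $L\ge1$. In the negative statements $L$ is assumed to exceed a constant depending only on $\kappa$. The class $\mathcal P_\kappa$ consists of the distributions with $\mathbb E\mathbf Z=0$ that satisfy the following conditions.

1. The functions $f,g_1,\dots,g_d$ have third derivatives on the real line that are Lipschitz with constant $L$.
2. Each product $R_iR_l$ is Lipschitz with constant $L$ on $\{f>0\}$.
3. $\mathbb EZ_i^4\le L$ for each $i$.
4. The bound (1.3) holds.

The class $\mathcal Q_\kappa$ is defined in the same way without condition 2. Both classes shrink as $\kappa$ increases. We take $\mathbf R=\mathbf g/f$ where $f>0$ and $\mathbf R=0$ elsewhere. A normal linear model belongs to $\mathcal Q_\kappa$ for every $\kappa<1$ and suitable $L$, so Theorem 2.3 covers it.

REMARK 2.2. The function $\boldsymbol\Psi-\boldsymbol\Lambda$ is the known efficient influence function of $\mathbb E[\mathbf R\mathbf R^{\mathsf T}]$ in the nonparametric model [Doksum and Samarov (1995) and Da Veiga, Loubes and Solís (2017)]. Zhu and Fang state their limit with $(\mathbf Z\mathbf R^{\mathsf T}+\mathbf R\mathbf Z^{\mathsf T})/2$ in place of $\boldsymbol\Psi$. The difference comes from a factor 2 missing in the $U$-statistic projections in their (4.9) and (4.13).

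**3. Some lemmas.** Positive constants $c,C$ depend only on $K,L,\kappa$ and $d$, and may change from line to line. All three estimates are quadratic in the predictors. By polarization, it suffices to prove the upper bounds for the scalar predictors $Z_i$ and $Z_i+Z_l$, which satisfy the conditions with $16L$ in place of $L$.

We therefore write $Z,R,g$ and $\theta=\mathbb ER^2(Y)$. Let $F$ be the law of $Y$, let $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $F$, and put $v_p(y)=\mathbb E(|Z|^p|Y=y)$. Splitting according to the dyadic size of $f/b$, we obtain from (1.3) and the Cauchy–Schwarz inequality

$$\int R^2\min(1,b/f)\,dF\le Cb^\kappa\quad(\kappa<1),\qquad\int\frac{|R|+R^2}{f_b}\,dF\le Cb^{\kappa/2-1}\quad(\kappa<2).\tag{3.1}$$

LEMMA 3.1. *Let $\bar f(y,s)=F[y-s,y+s]/(2s)$. Under condition 1, for all $y$ and $s>0$,*

$$|\bar f(y,s)-f(y)|\le|f''(y)|s^2+Cs^4,\tag{3.2}$$

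$$\sup_{|y'-y|\le s}f(y')+\sum_{j=0}^3|f^{(j)}(y)|s^j\le C\{\bar f(y,s)+s^4\}.\tag{3.3}$$

*In particular, $f\le C$.*

PROOF. Let $p$ be the cubic Taylor polynomial of $f$ at $y$. Then $|f-p|\le Cs^4$ on $[y-s,y+s]$, and integration gives (3.2). Since $f\ge0$, the average of $|p|$ on this interval is at most $\bar f(y,s)+Cs^4$. Equivalence of norms on cubic polynomials gives (3.3). For the last assertion take $s=1$. □

The next lemma bounds the contribution of the places where $f$ nearly has a double zero. Put

$$\gamma=\min\Big\{\frac{4\kappa}5,\frac{14\kappa}{17+2\kappa}\Big\}\ \text{ on }\mathcal P_\kappa,\qquad\gamma=\frac{12\kappa}{15+4\kappa}\ \text{ on }\mathcal Q_\kappa.$$

LEMMA 3.2. *Let $\kappa<1$ and $E_t=\{y:0<f(y)^3\le t^2|f''(y)|\}$. On either class, $\int_{E_t}R^2\,dF\le Ct^\gamma$ for all $t>0$.*

PROOF. We may suppose $t\le1$. Let $\beta\ge C_0t^{4/5}$, with $C_0\ge1$ to be chosen, and put $A_0=\beta^3/t^2$ and $\ell=t/\beta$. The set $\{f\le\beta\}$ contributes at most $C\beta^\kappa$. The rest of $E_t$ is covered by

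$$S_A=E_t\cap\{A<|f''|\le2A\},\qquad A=A_0,2A_0,4A_0,\dots.$$

On $S_A$ we have $f\le\lambda=(2t^2A)^{1/3}$. Also $\lambda\le2A\ell^2$ and $\ell^2\le C_0^{-5}A$.

Let $y\in S_A$. Lemma 3.1 with $s=\sqrt A$ gives $|f'''(y)|\le C\sqrt A$. Hence there is $c_0>0$, independent of $C_0$, such that $f''$ has constant sign and $|f''|\ge A/2$ within distance $2c_0\sqrt A$ of $y$. By (3.3), after reducing $c_0$,

$$F[y-s,y+s]\ge cAs^3,\qquad s\le c_0\sqrt A.\tag{3.4}$$

Choose $C_0$ so that $\ell\le c_0\sqrt A$. Lemma 3.1 also gives $f\le CA\ell^2$ on $[y-\ell,y+\ell]$.

Take a maximal set of points $y_i\in S_A$ with mutual distances greater than $2c_0\sqrt A$. By (3.4) there are at most $CA^{-5/2}$ of them. Assign each $y\in S_A$ to a point $y_i$ with $s=|y-y_i|\le2c_0\sqrt A$. If $f''(y_i)>0$, then

$$0\le f((y+y_i)/2)\le\lambda-As^2/16.$$

If $f''(y_i)<0$, then $0\le f(y_i+s)+f(y_i-s)\le2\lambda-As^2/2$. In both cases $s\le4\sqrt{\lambda/A}\le6\ell$. The points assigned to $y_i$ therefore have $F$-measure at most $8\lambda\sqrt{\lambda/A}\le Ct$. It follows that

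$$F\Big(\bigcup_AS_A\Big)\le CtA_0^{-5/2}=Ct^6\beta^{-15/2}.$$

By condition 3, $\int_{E_t}R^2\,dF\le C(\beta^\kappa+t^3\beta^{-15/4})$. The choice $\beta=C_0t^{12/(15+4\kappa)}$ proves the lemma on $\mathcal Q_\kappa$.

Now suppose that condition 2 holds. At a point assigned to $y_i$, the value of $R^2$ is at most $C\ell$ plus its $F$-average over $[y_i-\ell,y_i+\ell]$. These intervals are disjoint, have measure at least $cA\ell^3$ and lie in $\{f\le CA\ell^2\}$. Thus

$$\int_{S_A}R^2\,dF\le Ct\Big\{\ell A^{-5/2}+\frac{(A\ell^2)^\kappa}{A\ell^3}\Big\}.$$

Since $\kappa<1$, the sum over $A$ is at most $C(t^7\beta^{-17/2}+\beta^\kappa)$. Take $\beta=C_0\max\{t^{4/5},t^{14/(17+2\kappa)}\}$. □

LEMMA 3.3. *Let $\kappa<1$ and $\Delta=\mathbb E\tilde R-R$. On either class,*

$$|\langle R,\Delta\rangle|+\|\Delta\|_2^2\le C\big(b^\kappa+m^{-\gamma}+\tau^8m^{-8}b^{-10}\big).$$

PROOF. Put $h=\tau/(mb)$ and

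$$W(y)=\mathbb E[2mD(y)]=\int_0^{1/b}\Big\{1-\frac xm\bar f\Big(y,\frac x{2m}\Big)\Big\}^m dx\le\frac1b.$$

Conditioning on $D$ and using the order of the kernel, we have $|\mathbb E\tilde R-Wg|\le CWh^4$.

In the integral, $s=x/(2m)$ satisfies $s^4\le b$. If $f(y)\ge C_1b$ with $C_1$ large, (3.3) gives $\bar f(y,s)\ge cf(y)$. Hence $W\le C/f_b$ for all $y$. For $f(y)\ge C_1b$, use (3.2) and the inequality $|(1-z/m)^m-e^{-z}|\le z^2e^{-z}/m$, $0\le z\le m$, to obtain

$$|fW-1|\le e^{-f/b}+Cf\int_0^\infty\Big(\frac1m+\frac{|f''|x^3}{m^2}+\frac{x^5}{m^4}\Big)e^{-cxf}\,dx.$$

Since $m^{-4}\le b^5$, it follows that everywhere on $\{f>0\}$,

$$|\Delta|\le C\Big(|R|\delta+\frac{h^4}{f_b}\Big),\qquad\delta=\min\Big\{1,\ \frac1m+\frac bf+\frac{|f''|}{m^2f^3}\Big\}.$$

By Lemma 3.2,

$$\int R^2\min\Big(1,\frac{|f''|}{m^2f^3}\Big)dF\le C\sum_{j\ge0}4^{-j}(2^j/m)^\gamma\le Cm^{-\gamma}.$$

Thus (3.1) gives $\int R^2\delta\,dF\le C(b^\kappa+m^{-\gamma})$. The term $h^4/f_b$ contributes at most $Ch^8/b^2$ to $\|\Delta\|_2^2$. It contributes at most $Ch^4b^{\kappa/2-1}\le C(b^\kappa+h^8/b^2)$ to $|\langle R,\Delta\rangle|$. □

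LEMMA 3.4. *Under conditions 1 and 3, for each nonrandom $\phi\in L^4(F)$,*

$$\mathbb E\int v_2\tilde R^2\,dF\le C/\tau,\qquad\mathrm{Var}\langle\phi,\tilde R\rangle\le C\|\phi\|_4^2/m.$$

*If $\tau=1/2$, then also $\mathbb E\|\tilde R\|_4^4\le C$.*

PROOF. The points $Y_j''$ divide the line into open intervals, which we call gaps. On a gap $G$ put $\mu(y)=\mu_G=1+mF(G)$. The mass between a fixed $y$ and the next point on either side exceeds $x$ with probability at most $(1-x)^m$. Hence $\sup_y\mathbb E\mu^4(y)\le C$.

Let $M$ be the integral operator, relative to $F$, with kernel

$$M(y,y')=(m/\tau)I(|y-y'|\le\tau D(y)),$$

and let $M^*$ be its adjoint. The kernel vanishes unless $y$ and $y'$ are in the same gap. By (3.3) and $D^5\le1/m$,

$$F[y-\rho D(y),y+\rho D(y)]\le C\rho\,\mu(y)/m,\qquad0<\rho\le1.$$

Since $D$ is 1-Lipschitz and $\tau\le1/2$, the inequality $|y-y'|\le\tau D(y)$ implies $|y-y'|\le2\tau D(y')$. Both marginal integrals of the kernel on $G$ are therefore at most $C\mu_G$. By Schur's test, $M$ and $M^*$ have norm at most $C\mu_G$ on $L^p(G,F)$. Consequently, for nonrandom $\phi$ and $1\le p\le4$,

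$$\mathbb E\|M\phi\|_p^p+\mathbb E\|M^*\phi\|_p^p\le C\|\phi\|_p^p.\tag{3.5}$$

Given the $Y_j''$, $\tilde R(y)$ is a sum of independent variables. Its conditional second moment is at most $C\{(M|R|)^2+\tau^{-1}Mv_2\}$. For $\tau=1/2$, its conditional fourth moment is at most $C\{(M|R|)^4+(Mv_2)^2+Mv_4\}$. The first and last assertions follow from (3.5) and the Cauchy–Schwarz inequality.

The conditional variance of $\langle\phi,\tilde R\rangle$ is at most $Cm^{-1}\int v_2(M^*|\phi|)^2dF$, whose mean is at most $C\|\phi\|_4^2/m$. It remains to bound the variance of the conditional mean, say $T$.

Let $T_j$ be the value of $T$ when $Y_j''$ is omitted from the definition of $D$. Let $G,\mu,M$ now refer to the remaining $m-1$ points. Inserting $Y_j''$ in $G$ changes $D$ only on $G$, and can only decrease it. The operator bound gives

$$|T-T_j|\le C\mu_G\|\phi I_G\|_2\|RI_G\|_2\le C\mu_GF(G)^{1/2}\|\phi I_G\|_4\|RI_G\|_4.$$

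The point $Y_j''$ falls in $G$ with probability $F(G)\le\mu_G/m$. Therefore

$$\mathbb E(T-T_j)^2\le\frac C{m^2}\mathbb E\sum_G\mu_G^4\|\phi I_G\|_4^2\|RI_G\|_4^2\le\frac C{m^2}\Big(\mathbb E\!\int\mu^4\phi^4dF\cdot\mathbb E\!\int\mu^4R^4dF\Big)^{1/2}.$$

The Efron–Stein inequality $\mathrm{Var}\,T\le\sum_j\mathbb E(T-T_j)^2$ completes the proof. □

For the lower bounds we construct scalar pairs $(S,V)$ with $V\ge2$. For such a pair, $f$ denotes the density of $V$, $R(V)=\mathbb E(S|V)$, $g=Rf$ and $\theta=\mathbb ER^2(V)$. Take a random sign $\epsilon$ and standard normal variables $G_1,\dots,G_d$, independent of each other and of $(S,V)$, and set

$$Y=\epsilon V,\qquad\mathbf Z=(\epsilon S|G_1|,G_2,\dots,G_d)^{\mathsf T}.\tag{3.6}$$

Then $\mathbb E\mathbf Z=0$ and $\boldsymbol\Lambda=(2/\pi)\theta\,\mathbf e_1\mathbf e_1^{\mathsf T}$. Each of conditions 1 to 4 passes from $(S,V)$ to $(\mathbf Z,Y)$, with a change of constant. Since (3.6) is a fixed randomization, lower bounds for $\theta$ give lower bounds for $\boldsymbol\Lambda$. Model (1.1) holds with $k=1$. If $S$ takes only the values $\pm1$, then $\mathbf Z$ is standard normal.

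Fix a $C^\infty$ density $\chi$ supported in $[2,4]$ and equal to 1 on $[3,7/2]$. Fix also a nonzero odd $C^\infty$ function $\varphi$ supported in $[-1,1]$, with $|\varphi|\le1$. For small $\beta>0$ put

$$a=\beta^{\kappa/2},\qquad w=\beta^{(2+\kappa)/8},\qquad N=\lfloor1/(4\beta w)\rfloor,$$

and choose $N$ disjoint intervals $(y_j-w,y_j+w)$ in $[3/\beta,7/(2\beta)]$. For $\xi\in\{-1,1\}^N$ or $\xi=0$, let $P_{\beta,\xi}$ be the distribution (3.6) with $S=\pm1$ and

$$f(y)=\beta\chi(\beta y),\qquad R(y)=a\sum_j\xi_j\varphi((y-y_j)/w).$$

LEMMA 3.5. *If $\kappa\ge2/7$, these distributions belong to $\mathcal P_\kappa$. For $\xi=0$, $\mathbf Z$ and $Y$ are independent. For $\xi\ne0$, $\theta\asymp\beta^\kappa$.*

PROOF. Condition 1 follows from $a\beta=w^4$, condition 2 from $a^2\le w$, and condition 3 from $|S|=1$. For condition 4, note that $R^2\le\beta^\kappa$ and that $R$ vanishes unless $f=\beta$. For $\xi=0$ the sign $S$ is uniform and independent of $V$. Otherwise $\theta=Nw\beta a^2\int\varphi^2$. □

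**4. Proof of Theorem 2.1.** Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii). Write $\hat\theta$ for the scalar version of $\boldsymbol\Lambda_{1n}$, $\hat R=\hat g/\hat f_b$, and $\mathbb P_n$ for the sample average.

*Step 1. Reduce $\hat\theta$ to a $V$-statistic.* We may suppose $\kappa<2$. Put

$$\rho=b^\kappa+h^8/b^2+1/(nhb).$$

Then $\rho=O(n^{-1/2})$ in the first case of (i), and $\rho=o(n^{-1/2})$ in the second. We have $f\le C$, $h^4+1/(nh)=o(b)$ and $nhb^2\ge n^{3/20}$. Bernstein's inequality, applied conditionally on each $Y_j$, shows that

$$\max_j|\hat f(Y_j)-f(Y_j)|\le b/2\tag{4.1}$$

with probability tending to one uniformly.

By condition 2, $R^2(y)\le R^2(y')+Ch$ whenever $|y-y'|\le h$ and $f(y')>0$. Hence

$$\iint K_h^2(y-y')\{v_2(y')+R^2(y)\}\,dy\,dF(y')\le C/h.\tag{4.2}$$

Let $A=(\hat g-g)/f_b$ and $B=(\hat f-f)/f_b$. Then

$$\mathbb E\,\mathbb P_n(A^2+R^2B^2)\le C\rho.$$

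Indeed, at $Y_1$ the squared smoothing biases contribute at most $Ch^8/b^2$, and the first observation contributes at most $C/(nhb)^2$. The conditional variances of the remaining sums contribute at most $C/(nhb)$, by (4.2) and $f/f_b^2\le1/b$.

Suppose that (4.1) holds. At a sample point with $f>2b$ we have $|B|\le1/4$ and $\hat R=(R+A)/(1+B)$, so that

$$\hat R^2=R^2+2R(A-RB)+O(A^2+R^2B^2).$$

At a sample point with $f\le2b$ we have $\hat R^2\le C(R^2+A^2)$. Put $I_b=I(f>2b)$. By (1.3), uniformly,

$$\hat\theta=\mathbb P_nR^2+\frac2{n^2}\sum_{i,j}u_{ij}+O_p(\rho),\qquad u_{ij}=\frac{RI_b}f(Y_i)\,K_h(Y_i-Y_j)\{Z_j-R(Y_i)\}.\tag{4.3}$$

*Step 2. Project the $V$-statistic.* The diagonal terms in (4.3) contribute $O_p(1/(nhb))$. By (4.2), $\mathbb Eu_{12}^2\le C/(hb)$. The degenerate part of Hoeffding's decomposition therefore has variance at most $C/(n^2hb)=o(1/n)$. Next,

$$|\mathbb E(u_{12}|Z_1,Y_1)|\le Ch^4\{(|R|+R^2)/f_b\}(Y_1).$$

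This tends to zero in $L^2$ uniformly, and (3.1) gives $|\mathbb Eu_{12}|\le Ch^4b^{\kappa/2-1}\le C\rho$. The other projection is

$$u_n(z,y)=\mathbb E(u_{12}|Z_2=z,Y_2=y)=z\,K_h*(RI_b)(y)-K_h*(R^2I_b)(y).$$

Thus, uniformly,

$$\hat\theta-\theta=(\mathbb P_n-\mathbb E)(R^2+2u_n)+O_p(\rho)+o_p(n^{-1/2}).$$

By condition 2, $|u_n|\le C\{|z|(1+|R|)+1+R^2\}$ on $\{f>0\}$. This bound has uniformly bounded second moment, which proves the first assertion of (i). For a fixed distribution, $R$ is continuous on the open set $\{f>0\}$. Dominated convergence gives $u_n\to zR-R^2$ in $L^2$, and (2.4) follows.

*Step 3. Bound $hb$ from below.* Let $2/7\le\kappa<10/7$ and $r=n^{-8\kappa/(10+9\kappa)}$. Suppose that $\boldsymbol\Lambda_{1n}-\boldsymbol\Lambda=o_p(r)$ uniformly. In this step and the next, all scalar quantities refer to $Y$ and the first coordinate of $\mathbf Z$.

Consider $P_{\beta,0}$ with $\beta=\max\{b,C_2/(nh)\}\to0$, where $C_2$ is large. With probability at least $c$, the density equals $\beta/2$ throughout $[Y_1-h,Y_1+h]$. Given such a $Y_1$, Chebyshev's inequality shows that, with probability at least $1/2$,

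$$\sum_jK^2\Big(\frac{Y_1-Y_j}h\Big)\ge cnh\beta,\qquad\hat f_b(Y_1)\le C\beta.$$

Given all the responses, $\hat g(Y_1)$ is then centered normal with variance at least $c\beta/(nh)$. Hence $\hat R^2(Y_1)\ge c/(nh\beta)$ with probability at least $c$.

By exchangeability, the fraction of sample points satisfying this inequality has mean at least $c$. It therefore exceeds $c/2$ with probability at least $c/2$. Since $\theta=0$, our supposition forces $1/(nh\beta)=o(r)$. In particular, $\beta=b$ for large $n$, and

$$1/(nhb)=o(r).\tag{4.4}$$

*Step 4. Show that a signal of size $r$ is lost.* Now consider $P_{\beta,\xi}$ with $\beta=r^{1/\kappa}$ and $\xi=(1,\dots,1)$. Then $\theta\asymp a^2=r$ and $nw\beta=1/r$. By (4.4),

$$(w/h)(\beta/b)\to0.\tag{4.5}$$

On an interval of length $2h$, the density varies by at most $C\beta^2h$. This is $o(\beta)$, and it is $o(b)$ by (4.5) and $w\ge\beta$.

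Let $\omega$ be the modulus of continuity of $K$. Each oscillation of $g$ has integral zero, so $|K_h*g|\le Ca\beta\,\omega(w/h)$. Moreover, $f\ge\beta/4$ wherever $K_h*g\ne0$. By (4.5),

$$\sup_y|K_h*g|/f_b\le Ca\,\omega(w/h)\min(1,\beta/b)=o(a).$$

Condition on $Y_1=y$ and put $\lambda=nhf_b(y)\ge nhb\to\infty$. The fourth moment bound for independent sums and Bernstein's inequality give

$$\mathbb E\hat g^4(y)\le C\{(K_h*g)^4+f_b^4\lambda^{-2}\},\qquad P\{\hat f_b(y)<f_b(y)/2\}\le2e^{-c\lambda}.$$

The second bound yields $\mathbb E\hat f_b^{-4}\le16f_b^{-4}+C(b\lambda)^{-4}\le Cf_b^{-4}$. By the Cauchy–Schwarz inequality and (4.4),

$$\mathbb E\hat\theta=\mathbb E\hat R^2(Y_1)\le o(a^2)+C/(nhb)=o(r).$$

Thus $\hat\theta=o_p(r)$ while $\theta\asymp r$, a contradiction. The last assertion of (ii) follows because $8\kappa/(10+9\kappa)<1/2$ and the classes are nested. □

**5. Proof of Theorem 2.2.**

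*Step 1. Prove the upper bound.* If $\kappa\ge1$, replace it by $9/10$, which changes neither $\alpha$ nor the estimate. The scalar version of $\boldsymbol\Lambda_{2n}$ has bias $\langle R,\Delta\rangle$. By Lemma 3.4 its variance is at most

$$\frac1m\mathbb E\int v_2\tilde R^2dF+\mathrm{Var}\langle R,\tilde R\rangle\le\frac C{m\tau}.$$

The choice (2.2) gives $\tau^8m^{-8}b^{-10}\le b^{\kappa_0}$ and $1/(m\tau)\le2b^{2\kappa_0}$. By Lemma 3.3, the root mean squared error is at most $C(b^{\kappa_0}+m^{-\gamma})\le Cn^{-\alpha}$.

*Step 2. Prove the lower bounds without a logarithm.* For the bound $n^{-1/2}$, let $S=\pm1$, $f=\chi$ and $R(y)=s\varphi(4y-13)$, with $s=1/2$ or $s=1/2+c_1n^{-1/2}$. For small $c_1$ the two sample distributions have total variation distance at most $1/2$, while the values of $\theta$ differ by at least $cn^{-1/2}$.

For $2/7\le\kappa\le2/3$, compare $P_{\beta,0}^n$ with the uniform mixture of the $P_{\beta,\xi}^n$, $\xi\in\{-1,1\}^N$. The likelihood ratio for one pair $(S,V)$ is $1+SR(V)$. The second moment of the mixture likelihood ratio is

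$$\mathbb E_{\xi,\xi'}\Big(1+a^2\beta w\int\varphi^2\cdot\sum_j\xi_j\xi_j'\Big)^n\le\exp(Cn^2a^4\beta^2w^2N)\le\exp\big(Cn^2\beta^{(10+17\kappa)/8}\big).$$

For $\beta=c_1n^{-16/(10+17\kappa)}$ with $c_1$ small, the total variation distance is at most $1/2$. By Lemma 3.5, every estimate has error at least $cn^{-16\kappa/(10+17\kappa)}$ with probability at least $1/4$ under one of these distributions.

*Step 3. Construct the distributions for the remaining cases.* These cases are:

(a) $\mathcal P_\kappa$ with $\kappa\le1/4$;

(b) $\mathcal P_\kappa$ with $1/4<\kappa<66/103$;

(c) $\mathcal Q_\kappa$ with $\kappa<3/4$.

Put $J=\lceil\log n\rceil$, $U=J^3$ and $t=1/(nU^2)$. Define new parameters by the following table, where $\eta=t/\beta$ and $c_1$ is a small constant.

| Case | $\sigma$ | $\beta$ | $w$ | $N$ | $a$ |
|---|---|---|---|---|---|
| (a) | 0 | $(t^4/U)^{1/5}$ | $\eta$ | $\lfloor\beta^\kappa/t\rfloor$ | $1/2$ |
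| (b) | 1 | $t^{14/(17+2\kappa)}$ | $\sqrt\beta/\eta$ | $\lfloor c_1w^{-5}\rfloor$ | $\sqrt\eta$ |
| (c) | 1 | $t^{12/(15+4\kappa)}$ | $\sqrt\beta/\eta$ | $\lfloor c_1w^{-5}\rfloor$ | $(Nt)^{-1/4}$ |

In case (a), $w^4=U\beta$. In cases (b) and (c), both $w$ and $\beta/w^4=(\eta/w)^2$ are positive powers of $t$, and $Nt\asymp(\beta/w^4)^{3/2}$. In all cases $w\to0$, $N\to\infty$ and, for large $n$,

$$(U+a)\beta\le Cw^4,\qquad Nw^5\le c_1,\qquad Nt\le1,\qquad Na^4t\le1,\qquad Na^2t\asymp\beta^\kappa.\tag{5.1}$$

Fix a $C^\infty$ function $0\le\psi\le1$ supported in $[-1,1]$, with $\psi(0)=1$. For $1\le u\le U$ define

$$f_u(y)=\beta\Big(\frac{\sigma y^2}{\eta^2}+u\Big)\psi\Big(\frac yw\Big),\qquad g(y)=a\beta\psi\Big(\frac yw\Big),\qquad R_u(y)=\frac a{\sigma y^2/\eta^2+u},$$

so that $g=R_uf_u$. Let $\pi_0$ be the uniform law on $\{-1,1\}$. Let $\pi_y'$ be a law with mean $2R_1(y)$, supported on $\{-1,1\}$ in cases (a) and (b) and degenerate in case (c).

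A *block* is the union of two translates of $[-w,w]$. In local coordinates they carry, respectively, the following measures for $(V,S)$:

$$f_1(y)\,dy\,\frac{\pi_0+\pi_y'}2(ds)+(u-1)\beta\psi(y/w)\,dy\,\pi_0(ds)\qquad\text{and}\qquad f_{U+1-u}(y)\,dy\,\pi_0(ds).$$

Call their sum $Q_u$. On the first interval the density is $f_u$ and the regression is $R_u$. On the second the regression is zero. The total mass of $Q_u$ is at most $Cw^5$ and does not depend on $u$.

Place $N$ blocks, with parameters $u_1,\dots,u_N$, in $[5,\infty)$, keeping all intervals at least one unit apart. Put the remaining mass on $[2,4]$, with density proportional to $\chi$ and with $S$ having law $\pi_0$. Then $\theta=\sum_j\Phi(u_j)$, where

$$\Phi(u)=\int R_u^2f_u\,dy=a^2t\int\frac{\psi(\eta x/w)}{\sigma x^2+u}\,dx.$$

The function $\Phi$ is decreasing and $\Phi(1)\asymp a^2t$. The ratio $\Phi(2)/\Phi(1)$ equals $1/2$ in case (a) and tends to $2^{-1/2}$ in the other cases.

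We now check the conditions. Condition 1 follows from the first inequality in (5.1) and, when $\sigma=1$, from $\beta/\eta^2=w^2$. For condition 2, $R_u$ is constant in case (a), and $|(R_u^2)'|\le Ca^2/\eta=C$ in case (b). Between different intervals we use $R^2\le1$ and their separation. Condition 3 is immediate in these two cases, and in case (c),

$$\mathbb ES^4\le1+8N\int R_1^4f_1\,dy\le1+CNa^4t\le C.$$

Finally, $\int_{-w}^wR_u^2\,dy\le Ca^2\eta$ and $\kappa<1$ give

$$\int_{\{f\le x\}}R^2f\,dy\le CNa^2\eta\min(x,\beta)\le C\beta^{\kappa-1}\min(x,\beta)\le Cx^\kappa.$$

*Step 4. Choose two priors.* Suppose that a polynomial $p$ of degree at most $J$ satisfies $|p-\Phi|\le\Phi(1)/10$ on $[1,U]$. Markov's inequality for polynomials gives

$$\sup_{[1,U]}|p'|\le\frac{2J^2}{U-1}\sup_{[1,U]}|p|=o(\Phi(1)).$$

But $\Phi(2)\le3\Phi(1)/4$ implies $p(1)-p(2)\ge\Phi(1)/20$. Hence no such polynomial exists for large $n$.

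By the Hahn–Banach and Riesz representation theorems, there are probability measures $\nu_0,\nu_1$ on $[1,U]$ with the same first $J$ moments and with

$$\int\Phi\,d\nu_1-\int\Phi\,d\nu_0\ge\Phi(1)/5.$$

Under the $i$th prior let $u_1,\dots,u_N$ be independent with law $\nu_i$. The two prior means of $\theta$ differ by at least $N\Phi(1)/5$. The prior standard deviations are at most $\sqrt N\Phi(1)=o(N\Phi(1))$.

*Step 5. Show that the priors cannot be distinguished.* First let the sample size be Poisson with mean $2n$. The observations in different blocks are then independent under each prior. On one block, $dQ_u=\{1+(u-1)q\}\,dQ_1$ for a function $q$ that does not depend on $u$, with

$$\int q\,dQ_1=0,\qquad\int q^2\,dQ_1\le C\beta\int\frac{\psi(y/w)}{\sigma y^2/\eta^2+1}\,dy\le Ct.$$

Here we used the fact that $Q_1$ dominates $\frac12f_1(y)\,dy\,\pi_0(ds)$ on both intervals.

Let $\mathcal L_u$ be the likelihood ratio of the Poisson process on this block, relative to $u=1$. Then

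$$\mathbb E_1\mathcal L_u\mathcal L_{u'}=\exp\Big\{2n(u-1)(u'-1)\int q^2dQ_1\Big\}.$$

Expanding the exponential and using the matching moments, we obtain

$$\mathbb E_1\Big(\int\mathcal L_u\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>J}\frac{(CntU^2)^j}{j!}=4\sum_{j>J}\frac{C^j}{j!}.$$

This tends to zero faster than every power of $1/n$. Since $N\le nU^2$, the total variation distance between the two Poisson mixtures tends to zero.

The Poisson sample size is independent of the parameters and is at least $n$ with probability tending to one. Retaining $n$ observations shows that the distance also tends to zero for samples of size $n$. By Step 4 and Chebyshev's inequality, every estimate has error at least $cN\Phi(1)$ with probability at least $1/2-o(1)$ under some distribution in the family. In each of the three cases,

$$N\Phi(1)\asymp\beta^\kappa\ge cn^{-\alpha}(\log n)^{-3}.\qquad\Box$$

REMARK 5.1. In (3.6) the matrix $\boldsymbol\Lambda$ has rank at most one, so the lower bounds hold for its largest eigenvalue. For $d\ge2$ and $\kappa<2/3$, the lower bounds on $\mathcal P_\kappa$ hold for the leading eigenvector as well. To see this, mix each distribution, with equal weights, with a fixed one in which $\mathbf Z$ is standard normal and $Y=\mathrm{sign}(Z_1+Z_2)V'$. Here $V'$ is independent of $\mathbf Z$ and has a smooth density supported in $[1/4,3/4]$. Conditions 1 to 4 still hold, and

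$$2\pi\boldsymbol\Lambda=2\theta\,\mathbf e_1\mathbf e_1^{\mathsf T}+(\mathbf e_1+\mathbf e_2)(\mathbf e_1+\mathbf e_2)^{\mathsf T}.$$

The angle $\vartheta$ between the leading eigenvector and $\mathbf e_1$ satisfies $\cot2\vartheta=\theta$. Since $\theta\to0$, the angles are separated by the same order as the values of $\theta$. This argument concerns an individual SIR direction and gives no lower bound for the span of all the directions.

**6. Proof of Theorem 2.3.** We may suppose $\kappa<1$. In both cases of the first assertion, $\kappa>2/3$ and $\gamma>1/2$. With (2.3), Lemma 3.3 gives, uniformly,

$$\|\Delta\|_2^2\le C\{b^\kappa+m^{-\gamma}+n^{-1/2}(\log n)^{-2}\}=o(n^{-1/2}).\tag{6.1}$$

Fix one of the three groups and let $\mathbb P_n$ denote the average over it. Write the curves obtained from the other two groups as $R+\Delta+\zeta$ and $R+\Delta+\zeta'$. Each of $\zeta,\zeta'$ is an average of $J$ independent centered functions, and the two are independent. Lemma 3.4 gives

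$$\mathbb E\|\zeta\|_4^4\le CJ^{-2},\qquad\mathbb E\langle\phi,\zeta\rangle^2\le C\|\phi\|_4^2/n,\tag{6.2}$$

and the same bounds for $\zeta'$. Put $e=Z-R(Y)$. The remainder in (2.4) for this group is

$$\mathbb P_n\big\{e(\zeta+\zeta')-\zeta\zeta'+\Delta(2e-\zeta-\zeta')-\Delta^2\big\}.\tag{6.3}$$

Let $X$ be any of $e,\zeta(Y),\zeta'(Y)$. For nonrandom $\phi$,

$$\mathbb E|\mathbb P_nX\phi|\le C\min\{n^{-1/2}\|\phi\|_4,\ \|\phi\|_{4/3}\}.\tag{6.4}$$

The second bound is Hölder's inequality. For the first, condition on the other two groups. The conditional variance has mean at most $C\|\phi\|_4^2/n$, and the conditional mean is either zero or controlled by (6.2).

Applying (6.4) conditionally on one of the random curves, we see that $e\zeta$, $e\zeta'$ and $\zeta\zeta'$ contribute $O((nJ)^{-1/2})$ in mean to (6.3). For the terms linear in $\Delta$, write $\Delta_1=\Delta I(|\Delta|\le n^{1/4})$ and $\Delta_2=\Delta-\Delta_1$. By (6.1),

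$$\|\Delta_1\|_4^4\le n^{1/2}\|\Delta\|_2^2=o(1),\qquad\|\Delta_2\|_{4/3}\le\big(n^{-1/6}\|\Delta\|_2^2\big)^{3/4}=o(n^{-1/2}).$$

By (6.4), these terms are $o(n^{-1/2})$ in mean. So is $\mathbb P_n\Delta^2$, by (6.1). Combining the three groups proves (2.4) uniformly.

For the converse, it suffices to take $\kappa=2/3$. Consider the distributions $P_{\beta,\xi}$ in Step 2 of Section 5. Under each of them $\mathbb E\boldsymbol\Psi=\boldsymbol\Lambda$ and $\mathbb E\|\boldsymbol\Psi\|^2\le Ca^2\to0$. An estimate satisfying (2.4) uniformly would therefore have error $o_p(n^{-1/2})$ uniformly on this family. This contradicts the lower bound $cn^{-1/2}$ proved in that step. □
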